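# A Zero–One Law for Denoising Layers in Statistical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational inverting network (VINet) of Jia, Wu, Li and Meng first denoises the measurements and then reconstructs the unknown function from the denoised data. We ask how much this design can lose when both stages are trained perfectly. For additive i.i.d. noise with a moment of order greater than two, the answer is nothing or almost everything. Gaussian noise is known to cause no loss. For every other noise law and every large $N$, we construct a prior under which $N$ raw measurements determine the unknown with relative mean squared error at most $\exp(-N^c)$, while every function of the optimally denoised data has relative error at least $1-N^{-c}$. For two noise models considered for VINet, inverse Gamma variances and multiplicative noise, the failure persists when the denoiser also reports pointwise posterior variances, or any fixed number of pointwise moments. A precision-weighted training target removes the loss in both models.

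**Keywords:** inverse problems, posterior mean, sufficiency, non-Gaussian noise, variational inverting network

## 1. Introduction

In seismic and medical imaging, a function must be recovered from finitely many noisy, indirect measurements. The Bayesian formulation specifies the best possible reconstruction (Stuart, 2010), and learned methods try to approximate it from examples (Arridge et al., 2019). The VINet of Jia et al. (2022) does so with the composition

$$\bar u_p=\mathrm{ENet}(\mathrm{CECInv}(\mathrm{DNet}(d))).\tag{1.1}$$

Here DNet estimates the clean data, CECInv is a cheap classical inversion, and ENet improves the result using learned prior information. DNet is trained first and then frozen. It also passes a variance channel to ENet, which never sees the raw data $d$. Since VINet is intended for complicated noise, two questions arise.

1. **Sufficiency:** For which noise laws does a perfectly trained denoiser retain what is needed for inversion?
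2. **Size of the loss:** When it does not, how much can be lost, and does a variance channel help?

Three lines of research bear on these questions.

The first concerns the posterior mean as a map. Under Gaussian noise and a nondegenerate prior it is injective (Gribonval, 2011; see also Dytso et al., 2021), so nothing is lost. Gribonval and Nikolova (2021) determine the noise models for which it is always a proximity operator. Failure of that property does not by itself imply a loss of information.

The second concerns data reduction. Among regular models, only exponential families have sufficient statistics of fixed dimension (Koopman, 1936), and few location families are exponential (Ferguson, 1962). Blocker and Meng (2013) study the consequences for preprocessing, and de Heide (2026) treats reduction before the target is known.

The third concerns summary statistics in simulation-based inference. Fearnhead and Prangle (2012) proposed the posterior mean as a summary, and Chen et al. (2021, Proposition 2) showed that it is in general insufficient. Robert et al. (2011) showed that a summary fixed in advance can fail to distinguish two models.

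These results leave open the size of the loss in (1.1). The denoiser has one output for every measurement, and it is computed under the true prior. If the data reveal a global feature of the unknown, the denoiser uses that feature, and one might expect its output to reveal the feature too. We show that this expectation fails. Our contributions are as follows.

1. We prove a zero–one law. The worst-case loss is zero for Gaussian noise, and it tends to the entire prior variance for every other i.i.d. noise with a moment of order greater than two. No density is assumed.
2. For inverse Gamma variances, we prove the same total loss for every smooth finite-dimensional summary of the marginal posteriors. For multiplicative noise, we prove it for any fixed number of moments.
3. We identify a change of training target that makes the mean and variance channels sufficient in both models.

Section 2 states the results, Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendix.

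## 2. Information Loss of the Denoising Layer

### 2.1 The Bayesian model

**Assumption 1.** *The space $\mathcal H_u$ is an infinite-dimensional separable Hilbert space, and $H:\mathcal H_u\to\mathbb R^N$ is bounded, linear and onto. The unknown $u$ is drawn from a compactly supported prior $\Pi$ that is not a point mass.*

The prior plays the role of the training distribution. The clean data are $x=Hu$. We consider three models for the observed data, with the noise variables independent of $u$.

- **Additive noise:** $d_i=x_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d. with law $P$.
- **Inverse Gamma variances:** $d_i=x_i+\sqrt{\sigma_i}\,\eta_i$, where $\sigma_i\sim\mathrm{IG}(\alpha,\beta)$ and $\eta_i\sim\mathcal N(0,1)$ are all independent and $\alpha,\beta>0$.
- **Multiplicative noise:** $d_i=x_i(1+a\eta_i)$, with $\eta_i$ as above and $a>0$ fixed.

The second model underlies the theory of Jia et al. (2022), and the third is the test noise in their first experiment. After the variances are integrated out, the second model is additive, with Student density proportional to $(2\beta+y^2)^{-\alpha-1/2}$.

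We represent a perfectly trained DNet by the minimizer of the mean squared denoising error,

$$D=\mathbb E[x\mid d].$$

For a statistic $S$, define

$$\mathcal R(S)=\frac{\mathbb E\|u-\mathbb E[u\mid S]\|^2}{\mathbb E\|u-\mathbb Eu\|^2}\in[0,1].$$

This is the least relative error of any reconstruction from $S$. In particular, no choice of CECInv and ENet acting on $D$ can beat $\mathcal R(D)$. The value $1$ is attained by ignoring the data.

### 2.2 The zero–one law

We count point masses as Gaussian laws.

**Theorem 2.** *Let Assumption 1 hold, and let the noise be additive with $\mathbb E|\epsilon_1|^p<\infty$ for some $p>2$.*

*(i) If $P$ is Gaussian, then $\mathcal R(D)=\mathcal R(d)$ for all $N$, $H$ and $\Pi$.*

*(ii) Otherwise there are $c>0$ and $N_0$, depending only on $P$, with the following property. For every $N\ge N_0$ and every $H$, there is a prior $\Pi$ for which $S=D$ satisfies*

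$$\mathcal R(d)\le\exp(-N^c),\qquad \mathcal R(S)\ge1-N^{-c}.\tag{2.1}$$

Part (i) is known and is included to complete the dichotomy. In part (ii), the clean data essentially determine $u$, and so do the noisy data. The best estimate of the former from the latter is almost useless.

The proof is given in Subsection 5.3. The Kac–Bernstein theorem provides a small loss with two sensors. We amplify it by a parity construction followed by repetition, a scheme borrowed from the polarization lemma of Sahai and Vadhan (2003). That lemma does not apply directly, because each change of prior also changes the denoiser. The main task is to show that this change does not disclose the hidden information.

**Remark 3.** Known unequal noise scales, such as unequal parameters $\beta_i$, are covered by rescaling the rows of $H$. The theorem also constrains approximate denoisers. If $\widetilde D$ is any network and the decoder $\mathcal E$ is Lipschitz, then under the prior in (ii)

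$$\|u-\mathcal E(\widetilde D)\|_{L^2}\ge(1-N^{-c})^{1/2}\|u-\mathbb Eu\|_{L^2}-\mathrm{Lip}(\mathcal E)\,\|\widetilde D-D\|_{L^2}.$$

A decoder can therefore succeed only by exploiting the denoiser's deviation from optimality.

### 2.3 Variance channels and higher moments

Let $\mathsf S$ assign a vector in $\mathbb R^K$ to each finitely supported law on $\mathbb R$. We call $\mathsf S$ a *smooth summary* if, for each fixed support, it is a $C^1$ function of the positive weights. Examples are the mean and variance, any $K$ moments or cumulants, and the expectations of any $K$ functions. Suppose that the first stage reports

$$S=\big(\mathsf S(\mathrm{Law}(x_i\mid d))\big)_{i=1}^N\in\mathbb R^{KN}.\tag{2.2}$$

**Theorem 4.** *Let Assumption 1 hold, fix $K\ge1$, and suppose that either*

*(a) the noise has inverse Gamma variances and $\mathsf S$ is any smooth summary, or*

*(b) the noise is multiplicative and $\mathsf S$ consists of the first $K$ moments.*

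*Then there are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every $H$, some finitely supported prior satisfies (2.1) for the statistic (2.2).*

The proof is given in Subsection 5.3. Case (a) allows every $\alpha>0$, so it includes Cauchy noise.

**Remark 5.** Theorems 2 and 4 concern worst-case priors and ideal first stages. The priors use redundant sensors, and we have not tried to make $N_0$ small. The theorems make no claim about the trained networks of Jia et al. (2022). Nor do they cover channels that carry the posterior of the noise variances, which can help, as we show next.

### 2.4 A lossless training target

Both noise models in Theorem 4 are conditionally Gaussian, with $\sigma_i=a^2x_i^2$ in the multiplicative case. The next statement applies the standard fact that a member of an exponential family is determined by its mean parameters.

**Proposition 6.** *Let Assumption 1 hold. Let $(u,\sigma)$ have any joint law with $\mathbb E\sigma_i^{-1}<\infty$, and, given $(u,\sigma)$, let the $d_i\sim\mathcal N(x_i,\sigma_i)$ be independent. Put*

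$$v_i=\frac1{\mathbb E[\sigma_i^{-1}\mid d]},\qquad m_i=v_i\,\mathbb E[x_i\sigma_i^{-1}\mid d].$$

*Then $\mathcal R((m,v))=\mathcal R(d)$.*

*If all the $\sigma_i$ equal a constant $\sigma$, then every denoiser $\widetilde D$ with $\mathbb E|\widetilde D-D|^2\le\sigma\delta^2$ satisfies*

$$\mathbb E\big\|\mathbb E[u\mid d]-\mathbb E[u\mid\widetilde D]\big\|^2\le\tfrac14\,\mathrm{diam}(\operatorname{supp}\Pi)^2\,(\delta^2+\sqrt N\,\delta).\tag{2.3}$$

The pair $(m_i,v_i)$ minimizes the conditional expectation of

$$\frac{(m_i-x_i)^2+v_i}{\sigma_i}-\log v_i.$$

Up to terms free of $(m_i,v_i)$, this is $2D_{\mathrm{KL}}(\mathcal N(m_i,v_i)\|\mathcal N(x_i,\sigma_i))$. It is a divergence to a truth-centred prior, as used by Yue et al. (2019) and Jia et al. (2022), with the prior variance set to the simulated noise variance.

## 3. Examples

### 3.1 A two-sensor model

For one noise law the mechanism is visible without amplification. Let $\epsilon_1,\epsilon_2$ be independent uniform signs, let $t$ be uniform on $\{1,\dots,2R\}$, and take $x=(t,-t)$. Put $z=(d_1-d_2)/2$ and $A=d_1+d_2$.

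If $A\ne0$, then $t=z$. If $A=0$, then $t=z\pm1$. The raw data therefore determine the parity $b=(-1)^t$ exactly.

Away from the endpoints, the posterior mean of $t$ is $z$ in both cases. Each value in $\{3,\dots,2R-2\}$ arises from the two cases with equal probability. Hence

$$\mathbb E(b-\mathbb E[b\mid D])^2\ge1-2/R.$$

### 3.2 The smoothing model

In the first example of Jia et al. (2022), $Hu$ consists of the values at $N$ distinct points of the solution $w$ of

$$w-\varkappa\Delta w=u\ \text{ in }(0,1)^2,\qquad \partial_nw=0\ \text{ on the boundary},$$

where $\varkappa>0$. The solution operator maps the cosine polynomials onto themselves. These form an algebra that contains the constants and separates points, so they interpolate arbitrary values. Thus $H$ is onto, and both theorems apply to every sufficiently large set of measurement points. The construction in Lemma 7 below can be carried out within the cosine polynomials, so the priors can be supported on smooth functions.

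## 4. Conclusion

Under a moment condition, Gaussian noise is the only additive i.i.d. noise for which optimal denoising is a safe first step for every prior. For any other such law it can discard almost everything needed for inversion. In the inverse Gamma and multiplicative models, pointwise posterior moments do not repair the loss, whereas precision weighting does. It remains open whether the moment condition in Theorem 2 can be dropped, and how large the loss is for particular priors used in practice.

## 5. Appendix

### 5.1 Classical results

We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $\mathrm{Hel}^2(g,q)=\int(\sqrt g-\sqrt q)^2$. Densities are identified with their measures, and $T_\#g$ is the image of $g$ under $T$. Positive constants $C,c$ may change between lines but never depend on the parameter $n$ introduced below.

Recall that $\mathrm{TV}\le\mathrm{Hel}$ and that $\mathrm{Hel}^2$ is subadditive over products. If $g=q+r_1+r_2$, with $r_1=0$ on $\{q=0\}$, then

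$$\mathrm{Hel}^2(g,q)\le4\int r_1^2/q+2\int|r_2|.\tag{5.1}$$

To see this, bound the integrand by $(g-q)^2/q$ where $|r_2|<|r_1|$, and by $|g-q|$ elsewhere.

We also use three published results.

- **Kac–Bernstein theorem** (Kac, 1939; Kagan et al., 1973, Chapter 3). If $X,Y$ are independent and $X+Y$ is independent of $X-Y$, then $X$ and $Y$ are Gaussian.
- **Remez inequality** (Borwein and Erdélyi, 1995, Section 5.1). If $\mathsf p$ is a polynomial of degree at most $\nu$, $I$ is an interval, and $E\subset I$ has positive measure, then $\sup_I|\mathsf p|\le(4|I|/|E|)^\nu\sup_E|\mathsf p|$.
- **Van der Corput lemma** (Stein, 1993, Chapter VIII). If $\varphi'$ is monotone and $|\varphi'|\ge\mu>0$ on an interval $I$, then $|\int_Ie^{i\varphi}w|\le C\mu^{-1}(\sup_I|w|+\int_I|w'|)$.

### 5.2 The amplification argument

It suffices to hide a single random sign.

**Lemma 7.** *Let $S$ be $D$ or the statistic (2.2). Suppose that for every large $n$ there are a uniform sign $b$ and a bounded random vector $x$, of dimension at most $e^{Cn}$, such that:*

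1. *some function of $d$ equals $b$ except with probability at most $\exp(-e^{cn})$;*
2. *the laws of $S$ given $b=1$ and given $b=-1$ are within $e^{-cn}$ in total variation.*

*Then, for all large $N$ and every $H$, some prior satisfies (2.1). It is finitely supported if $x$ is.*

**Proof.** Take $n=\lfloor C^{-1}\log N\rfloor$ and pad $x$ with ones to length $N$. This only appends constants to $S$. Let $H^\dagger$ be a right inverse of $H$, take $0\ne u_0\in\ker H$, and set $u=H^\dagger x+bu_0$.

The law of $(b,x,d,S)$ does not depend on $u_0$. For $S'\in\{d,S\}$ we therefore have

$$\mathcal R(S')\to\mathbb E(b-\mathbb E[b\mid S'])^2\qquad\text{as }\|u_0\|\to\infty.$$

For $S'=d$ the limit is at most $4\exp(-e^{cn})$. For $S'=S$ it is at least $1-\mathbb E|\mathbb E[b\mid S]|$, and the last expectation is the total variation distance in condition 2. Choose $\|u_0\|$ large and decrease $c$. ∎

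**Parameters.** Each construction will supply numbers $0\le\kappa<\gamma\le1$ and $p\in(2,3]$. Fix $\rho\in(\kappa,\gamma)$ and set

$$M=\lceil e^{C_0n}\rceil,\qquad\theta=(M\rho^n)^{-1/2},\qquad\lambda=\tfrac12(\gamma/\rho)^n.$$

Choose $C_0$ so large that $M\theta^p$ decays exponentially in $n$. Then, for every fixed $C$ and all large $n$,

$$n^CM\theta^2\kappa^{n-1}+n^CM\theta^p+M^Ce^{-\lambda/4}\le e^{-cn}.\tag{5.2}$$

We always take $n$ large enough that $\theta\le1/2$ and $\lambda\ge8$.

**Blocks.** There will be $M$ blocks of sensors, with latent vectors $t_1,\dots,t_M$. Given $b$, a product reference prior is multiplied by $\prod_k(1+b\theta f(t_k))$, where $|f|\le1$. Let $G_k$ be the posterior mean of $f(t_k)$ under the reference prior, and put

$$L=\sum_k\log\frac{1+\theta G_k}{1-\theta G_k}.$$

Let $L_k$ be this sum without its $k$th term, and let $\hat b_k=\tanh(L_k/2)$.

Suppose that under a law $\mathbb P_0$ the $G_k$ are i.i.d., with mean zero and $\mathbb E_0G_k^2\ge\gamma^n/2$. Under $d\mathbb P_b=\prod_k(1+b\theta G_k)\,d\mathbb P_0$, Markov's inequality applied to $e^{-bL/2}$ gives

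$$\mathbb P_b(bL<\lambda/2)\le e^{\lambda/4}\Big(\mathbb E_0\sqrt{1-\theta^2G_1^2}\Big)^M\le e^{-\lambda/4}.\tag{5.3}$$

Moreover, as functions of $t_k$,

$$\sum_{b=\pm1}(1+b\theta f(t_k))\prod_{l\ne k}(1+b\theta G_l)\ \propto\ 1+\theta\hat b_kf(t_k).\tag{5.4}$$

Thus the posterior of block $k$ is that of a single block with prior weight $1+sf$, where $s=\theta\hat b_k$. This is the usual cavity identity (Mézard and Montanari, 2009).

The next lemma allows us to replace $\hat b_k$ by $b$. Pointwise closeness alone would not suffice, since the decoder may be any measurable map.

**Lemma 8.** *Write $z=(z_1,\dots,z_M)\in\mathbb R^m$. Let $G_k=G_k(z_k)$ be smooth, with $|G_k|\le1$ and $|\nabla G_k|\le M$. For $|s|\le\theta$, let $T_{k,s}$ map the $k$th factor into itself, smoothly in $(s,z_k)$, with*

$$\|\nabla T_{k,s}-I\|\le\tfrac12,\qquad\|\nabla^2T_{k,s}\|\le1,\qquad|\partial_sT_{k,s}|+\|\partial_s\nabla T_{k,s}\|\le M.\tag{5.5}$$

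*Define*

$$\mathbf T_b(z)=(T_{k,b\theta}(z_k))_k,\qquad\widehat{\mathbf T}(z)=(T_{k,\theta\hat b_k}(z_k))_k.$$

*Let $g$ be a $C^1$ probability density, $U$ an open convex set, and $\Delta$ a Borel map with $\|\Delta\|_{C^1(U)}\le\delta$. Then*

$$\mathrm{TV}\big((\widehat{\mathbf T}+\Delta)_\#g,(\mathbf T_b)_\#g\big)\le g(U^c)+g(bL<\lambda/2)+C(\delta+M^3e^{-\lambda/4})(m+\|\nabla g\|_1).$$

**Proof.** By symmetry take $b=1$. Choose a $C^1$ function $\chi:\mathbb R\to[-1,1]$ that equals $\tanh(\cdot/2)$ on $[\lambda/4,\infty)$ and satisfies $|1-\chi|+|\chi'|\le Ce^{-\lambda/4}$ everywhere. Set

$$\widetilde{\mathbf T}(z)=(T_{k,\theta\chi(L_k)}(z_k))_k+\Delta(z).$$

Since $|L-L_k|\le\log3\le\lambda/4$, this map equals $\widehat{\mathbf T}+\Delta$ on $\{L\ge\lambda/2\}$. The chain rule and (5.5) give

$$\|\widetilde{\mathbf T}-\mathbf T_1\|_{C^1(U)}\le\delta':=\delta+CM^3e^{-\lambda/4}.$$

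We may assume $12m\delta'\le1$, since otherwise the asserted bound is trivial.

By (5.5), $\mathbf T_1$ is a diffeomorphism of $\mathbb R^m$ whose inverse is $2$-Lipschitz and whose derivative is $1$-Lipschitz. Hence $\Theta=\mathbf T_1^{-1}\circ\widetilde{\mathbf T}$ satisfies

$$|\Theta-\mathrm{id}|\le2\delta',\qquad\|\nabla\Theta-I\|\le6\delta'\qquad\text{on }U.$$

Since $U$ is convex, every convex combination of $\Theta$ and the identity is injective on $U$. Its Jacobian is at least $1-6m\delta'\ge1/2$. Integrating $\nabla g$ along these maps gives

$$\int_U|g\circ\Theta-g|\le4\delta'\|\nabla g\|_1.$$

For every Borel set $E$, a change of variables gives

$$(1-6m\delta')\int_{U\cap\Theta^{-1}E}g\circ\Theta\le g(E).$$

Combining the last two estimates,

$$g(\Theta^{-1}E)\le g(E)+g(U^c)+6m\delta'+4\delta'\|\nabla g\|_1.$$

This bounds $\mathrm{TV}(\Theta_\#g,g)$. Push both measures forward by $\mathbf T_1$ and add $g(L<\lambda/2)$. ∎

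For Theorem 4 we also need a regularity lemma. It combines Glaeser's (1963) inequality with the smoothing of Fisher information by convolution (cf. Bobkov et al., 2014).

**Lemma 9.** *Let $\ell$ be a random vector in $\mathbb R^J$ with all moments finite and $|\mathbb Ee^{i\xi\cdot\ell}|\le C|\xi|^{-c}$. For every large even $r$, the sum of $r$ independent copies of $\ell$ has a $C^3$ density $q$ with*

$$\sum_{l\le3}\|\nabla^lq\|_1+\int_{\{q>0\}}\frac{|\nabla q|^2+|\nabla^2q|^2}{q}<\infty,\qquad\nabla q=0,\ \nabla^2q=0\ \text{ on }\{q=0\}.\tag{5.6}$$

*Finite mixtures of such densities also satisfy (5.6).*

**Proof.** Consider the characteristic function of the sum of $r/2$ copies. Its derivatives of order at most $J+1$ are bounded and are $O(|\xi|^{-c(r/2-J-1)})$. For large $r$, Fourier inversion gives this sum a $C^3$ density $q_1$ with

$$|\nabla^lq_1(z)|\le C(1+|z|)^{-J-1},\qquad l\le3.$$

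Let $V(z)$ be the supremum of $q_1+|\nabla^2q_1|$ over the unit ball around $z$. Then $V$ is integrable. Taylor's formula gives

$$0\le q_1-h|\nabla q_1|+h^2V/2,\qquad 0\le h\le1.$$

Taking $h=\sqrt{q_1/V}$, or letting $h\to0$ where $q_1=0$, yields $|\nabla q_1|^2\le3q_1V$. For $q=q_1*q_1$, the Cauchy–Schwarz inequality now gives

$$|\nabla q|^2\le Cq\,(V*q_1),\qquad|\nabla^2q|^2\le Cq\,(V*V).$$

This proves (5.6). The claim about mixtures follows from the convexity of $(y,q)\mapsto|y|^2/q$. ∎

### 5.3 Proof details

**Proof of Theorem 2**

Part (i) is trivial for a point mass. Otherwise it follows from Proposition 6 after the mean of the noise is subtracted. For part (ii), we may assume $p\le3$.

**Step 1: One cell.** A cell consists of two sensors with clean values $(t,-t)$. Its data are equivalent to

$$z=\frac{d_1-d_2}2=t+\zeta,\qquad A=d_1+d_2=\epsilon_1+\epsilon_2,$$

where $\zeta=(\epsilon_1-\epsilon_2)/2$. Exchanging $\epsilon_1$ and $\epsilon_2$ shows that the law of $\zeta$ given $A$ is symmetric.

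By the Kac–Bernstein theorem, $\zeta$ is not independent of $A$. So $\mathbb E[\cos\omega\zeta\mid A]$ is nonconstant for some $\omega>0$. Rescaling $x$ and $\epsilon$, we may take $\omega=1$. Define

$$\phi(A)=\mathbb E[\cos\zeta\mid A],\qquad\psi(A)=\mathbb E[\zeta\sin\zeta\mid A],\qquad\kappa=(\mathbb E\phi)^2,\qquad\gamma=\mathbb E\phi^2.$$

Then $\kappa<\gamma\le1$ and $\mathbb E|\psi|^p<\infty$.

**Step 2: One block.** A block consists of $n$ cells, so now $t,z,\zeta,A\in\mathbb R^n$. Write $\Sigma z=\sum_jz_j$ and take $f(t)=\cos\Sigma t$. Let $\mathbb E_A$ denote integration over $\zeta$ given $A$. Set

$$\Phi=\prod_j\phi(A_j),\qquad\Psi_j=\psi(A_j)\prod_{l\ne j}\phi(A_l),\qquad\Psi=\sum_j\Psi_j,\qquad B=\sum_j|\psi(A_j)|.$$

Given $A$, the $\zeta_j$ are independent and symmetric. For fixed $z$ and $|s|\le\theta$, it follows that

$$G:=\mathbb E_Af(z-\zeta)=\Phi\cos\Sigma z,$$

$$T_s(z)_j:=\frac{\mathbb E_A[(z_j-\zeta_j)(1+sf(z-\zeta))]}{\mathbb E_A[1+sf(z-\zeta)]}=z_j-\frac{s\Psi_j\sin\Sigma z}{1+s\Phi\cos\Sigma z}.\tag{5.7}$$

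Call the block *good* if $n\theta B\le c_0$. For a small enough absolute constant $c_0$, good blocks satisfy (5.5), because $\theta^{-1}\le M$. Since $\mathbb EB^p\le Cn^p$, (5.2) gives

$$M\,\mathbb P(\text{the block is bad})\le Cn^{2p}M\theta^p\le e^{-cn}.\tag{5.8}$$

For a good block, $\Sigma T_s(z)=\tau_s(\Sigma z)$ and $\det\nabla T_s(z)=\tau_s'(\Sigma z)$, where

$$\tau_s(y)=y-\frac{s\Psi\sin y}{1+s\Phi\cos y}$$

induces a diffeomorphism of the circle. Define a $2\pi$-periodic function $h_s$ of mean one by

$$h_s(\tau_s(y))\,\tau_s'(y)=1+s\Phi\cos y.$$

Expanding in $s$ gives, uniformly in $y$,

$$h_s(y)=1+s(\Phi+\Psi)\cos y+O(s^2(1+B)^2).$$

Independence of the cells and the definition of a good block give

$$|\mathbb E(\Phi+\Psi)|\le Cn\kappa^{(n-1)/2},\qquad\mathbb E[(1+B)\mathbf 1_{\rm bad}]\le Cn^3\theta.$$

Therefore $\bar h_s=\mathbb E[h_s\mid\text{good}]$ satisfies

$$M\sup|\bar h_{\pm\theta}-1|^2\le Cn^2M\theta^2\kappa^{n-1}+Cn^6M\theta^4\le e^{-cn}.\tag{5.9}$$

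**Step 3: The prior.** Take $M$ blocks, indexed by $k$, and put $m=nM$. Formula (5.7) corresponds to a flat reference prior, which we now truncate.

For an integer $R$, let $W_R$ be the density on $\mathbb R^m$ with i.i.d. coordinates, each distributed as the uniform law on $[-\pi R,\pi R]$ convolved with a fixed smooth density supported in $[-1,1]$. It has the following properties.

- Under $W_R$, the angles $\Sigma t_k$ modulo $2\pi$ are independent and uniform.
- The function $(2\pi R)^mW_R$ is bounded in $C^1$ uniformly in $R$. It equals one on the cube of half-side $\pi R-1$ and vanishes outside the cube of half-side $\pi R+1$.
- Consequently, as $R\to\infty$, we have $\|\nabla W_R\|_1\to0$, and $\|W_R\circ\Theta-W_R\|_1\to0$ for every Borel map $\Theta$ at bounded distance from the identity.

Given $b$, draw $t$ from the compactly supported probability density

$$\pi_b(t)=W_R(t)\prod_k(1+b\theta f(t_k)).$$

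We keep $n$ fixed, and $o(1)$ refers to $R\to\infty$. Fix $A$ with $\mathbb E_A|\zeta|<\infty$, which holds almost surely.

The pair $(b,t)$ is independent of $(\zeta,A)$, so the density of $z$ given $(b,A)$ is $\mathbb E_A\pi_b(z-\zeta)$. By dominated convergence, this density is within $o(1)$ in $L^1$ of the probability density

$$g_b(z)=W_R(z)\prod_k(1+b\theta G_k).$$

The number $e_b(A)=g_b(bL<\lambda/2)$ does not depend on $R$. With uniform angles and random $A$, the $G_k$ are i.i.d. with mean zero and second moment $\gamma^n/2$. Thus (5.3) gives $\mathbb Ee_b(A)\le e^{-\lambda/4}$. The sign of $L$ therefore recovers $b$ with error probability at most $e^{-\lambda/4}+o(1)$.

**Step 4: The law of the denoised data.** The denoiser is equivalent to $\hat t=\mathbb E[t\mid z,A]$. With $\pi_*=\pi_1+\pi_{-1}$, Bayes' formula reads

$$\hat t=z-\frac{\mathbb E_A[\zeta\,\pi_*(z-\zeta)]}{\mathbb E_A[\pi_*(z-\zeta)]}.$$

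Multiply the numerator and denominator by $(2\pi R)^m$. If $(2\pi R)^mW_R$ is then replaced by one, the right side becomes $\widehat{\mathbf T}(z)$, by (5.4) and (5.7). The new denominator is at least $2^{-M}$.

Let $U_R$ be the open cube of half-side $\pi R-\sqrt R$. On $U_R$, this replacement changes the numerator, the denominator and their first derivatives by at most an $R$-independent multiple of

$$\mathbb E_A\big[(1+|\zeta|)\mathbf 1_{\{|\zeta|\ge\sqrt R-1\}}\big]=o(1).$$

Hence $\hat t=\widehat{\mathbf T}+\Delta$ with $\|\Delta\|_{C^1(U_R)}=o(1)$. We also have $g_b(U_R^c)=o(1)$ and $\|\nabla g_b\|_1\le\sqrt n\,M+o(1)$.

Suppose that all blocks are good. The measure $(\mathbf T_b)_\#g_b$ has density

$$W_R(\mathbf T_b^{-1}y)\prod_kh_{k,b\theta}(\Sigma y_k).$$

Since $\mathbf T_b-\mathrm{id}$ is bounded, the first factor may be replaced by $W_R(y)$ at cost $o(1)$ in $L^1$. Lemma 8 now yields

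$$\mathrm{TV}\Big(\mathrm{Law}(\hat t\mid b,A),\ W_R\prod_kh_{k,b\theta}\Big)\le e_b(A)+CM^5e^{-\lambda/4}+o(1).$$

Average over $A$, using bounded convergence, and discard the event that some block is bad, using (5.8). The blocks remain independent after conditioning on all being good. The comparison density therefore averages to $W_R\prod_k\bar h_{b\theta}(\Sigma y_k)$.

The angles are independent and uniform under $W_R$. By (5.9) and the subadditivity of $\mathrm{Hel}^2$, this averaged density is within $e^{-cn}$ of $W_R$. Altogether,

$$\mathrm{TV}(\mathrm{Law}(\hat t\mid b),W_R)\le e^{-cn}+o(1),\qquad b=\pm1.$$

For $R$ large, both hypotheses of Lemma 7 hold with $2nM$ sensors. ∎

**Proof of Theorem 4**

Put $J=K+1$ and use the parameters of Subsection 5.2 with $p=3$.

**Step 1: A smooth sufficient statistic.** Let $t\in\{0,\dots,J\}$. In case (a), a *unit* is one sensor with clean value $t$. In case (b), it consists of $J$ sensors with clean values $t+1,\dots,t+J$. Let $\ell_j$ be the log-likelihood ratio of $t=j$ against $t=0$ for one unit. We check that $\ell=(\ell_1,\dots,\ell_J)$ satisfies the hypotheses of Lemma 9 under each value of $t$.

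*Case (a).* The functions

$$\ell_j(y)=-(\alpha+\tfrac12)\log\frac{2\beta+(y-j)^2}{2\beta+y^2}$$

are bounded. For a unit vector $e\in\mathbb R^J$, write

$$e\cdot\ell'(y)=\frac{\mathsf p_e(y)}{\prod_{j=0}^J(2\beta+(y-j)^2)},\qquad\deg\mathsf p_e<\nu:=2J+2.$$

For $j\ge1$, only $\ell_j'$ has a pole at $j+i\sqrt{2\beta}$, so $\mathsf p_e\ne0$. By compactness, $\sup_{[-1,1]}|\mathsf p_e|\ge c$ uniformly in $e$.

Let $\xi=|\xi|e$ with $|\xi|\ge1$, and put $Y=|\xi|^{1/(4\nu)}$. By the Remez inequality, the set

$$\{|y|\le Y:\ |\mathsf p_e(y)|\le|\xi|^{-1/2}\}$$

has length at most $C/Y$. The rest of $[-Y,Y]$ splits into boundedly many intervals on which the rational function $\xi\cdot\ell'$ is monotone and has modulus at least $c|\xi|^{1/4}$. The van der Corput lemma and the Student tail bound give

$$|\mathbb Ee^{i\xi\cdot\ell}|\le C(Y^{-1}+|\xi|^{-1/4}+Y^{-2\alpha}).$$

*Case (b).* Here $\xi\cdot\ell$ is a sum of quadratic polynomials in the independent Gaussian variables $d_1,\dots,d_J$, so all moments are finite. The linear coefficient of $d_l$ is

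$$-\frac1{a^2l}\sum_{j=1}^J\frac{j\,\xi_j}{j+l}.$$

The Cauchy matrix $(1/(j+l))$ is invertible, so one of these coefficients has modulus at least $c|\xi|$. For a standard normal $\eta$,

$$\big|\mathbb Ee^{i(v\eta+w\eta^2)}\big|=(1+4w^2)^{-1/4}e^{-v^2/(2+8w^2)}\le C(|v|+|w|)^{-1/2}.$$

Standardizing $d_l$ changes its two coefficients by an invertible linear map. Hence $|\mathbb Ee^{i\xi\cdot\ell}|\le C|\xi|^{-1/2}$.

In both cases, a *cell* consists of $r$ units sharing the same $t$, where $r$ is a fixed large even number. The sum $z\in\mathbb R^J$ of their vectors $\ell$ is sufficient for $t$. When $t$ is uniform, Lemma 9 shows that $z$ has a density $q$ satisfying (5.6). The posterior weights $(w_0(z),\dots,w_J(z))$ are determined by $(\log(w_j/w_0))_{j\ge1}=z$.

**Step 2: Loss in one cell.** Define the $C^1$ map

$$\Gamma:\mathbb R^{K+1}\to\mathbb R^K,\qquad\Gamma(z)=\mathsf S\Big(\sum_jw_j(z)\delta_j\Big).$$

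Whenever the posterior of $t$ has log-odds $z$, all outputs (2.2) of the cell are functions of $\Gamma(z)$. In case (b) this follows from the binomial formula.

Choose a point of $\{q>0\}$ at which $\nabla\Gamma$ has maximal rank within that set. By the constant rank theorem, there is a $C^1$ chart near this point in which $\Gamma$ does not depend on the last coordinate. By Fubini's theorem, $z$ is not almost surely a function of $\Gamma(z)$. Since the weights determine $z$, the same is true of some weight $w_{j_*}(z)$. Put

$$f_0(t)=\mathbf 1_{\{t=j_*\}}-\frac1{J+1},\qquad F(z)=\mathbb E[f_0(t)\mid z]=w_{j_*}(z)-\frac1{J+1}.$$

Then $F$ has mean zero and bounded derivatives of every order, and

$$\kappa:=\mathbb E\big[\mathbb E[F\mid\Gamma]^2\big]<\gamma:=\mathbb EF^2\le1.$$

**Step 3: One block.** Take $n$ cells. Give $(t_1,\dots,t_n)$ the density $1+sf$ relative to the uniform law, where $f=\prod_jf_0(t_j)$ and $|s|\le\theta$. Put

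$$Q=\prod_jq(z_j),\qquad G=\prod_jF(z_j),\qquad G^{(j)}=\prod_{l\ne j}F(z_l).$$

The vector $z$ has density $Q(1+sG)$. The marginal posterior of $t_j$ has log-odds

$$T_s(z)_j=z_j+\Lambda(sG^{(j)}),\qquad\Lambda(v)=\Big(\log\frac{1+vf_0(i)}{1+vf_0(0)}\Big)_{i=1}^J.$$

The derivatives of order at most four of $G$ and of $T_s(z)-z$, in $(s,z)$, are bounded by $n^C$. Also $\|\nabla T_s-I\|+\|\nabla^2T_s\|\le n^C\theta$. For large $n$, therefore, (5.5) holds and $T_s$ is a diffeomorphism with Jacobian in $[1/2,2]$.

The density of $T_s(z)$ is

$$Q_s=\frac{Q(1+sG)}{\det\nabla T_s}\circ T_s^{-1}.$$

By the chain rule, for $i\le3$,

$$|\partial_s^iQ_s|\le n^C\sum_{l\le i}|\nabla^lQ|\circ T_s^{-1}.$$

Taylor's formula, (5.6) and the product form of $Q$ now give

$$Q_s=Q(1+sX_1+s^2X_2)+r_s,\qquad\|X_2\|_{L^2(Q)}\le n^C,\qquad\|r_s\|_1\le n^C|s|^3.\tag{5.10}$$

The first-order term is $QX_1=QG-\operatorname{div}(Q\,\partial_sT_s|_{s=0})$. Since $G^{(j)}$ does not depend on $z_j$,

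$$X_1=G+\sum_jG^{(j)}h(z_j),\qquad h=-\Lambda'(0)\cdot\nabla q/q\in L^2(q).$$

Under $Q$, conditional expectation given $\boldsymbol\Gamma=(\Gamma(z_j))_j$ acts on each factor separately. Therefore

$$\|\mathbb E_Q[X_1\mid\boldsymbol\Gamma]\|_{L^2(Q)}\le\kappa^{n/2}+n\kappa^{(n-1)/2}\|h\|_{L^2(q)}.$$

Push (5.10) forward by $\boldsymbol\Gamma$. This replaces $X_1$ and $X_2$ by their conditional expectations and does not increase the total variation norm of $r_s$. By (5.1),

$$\mathrm{Hel}^2(\boldsymbol\Gamma_\#Q_{\pm\theta},\boldsymbol\Gamma_\#Q)\le Cn^2\theta^2\kappa^{n-1}+n^C\theta^3.\tag{5.11}$$

**Step 4: Many blocks.** Given $b$, take $M$ independent blocks with $s=b\theta$. Their sufficient statistics have density

$$g_b=\prod_kQ(z_k)(1+b\theta G_k),\qquad\|\nabla g_b\|_1\le n^CM.$$

Under $Q$, the function $G$ has mean zero and second moment $\gamma^n$. By (5.3), the sign of $L$ recovers $b$ except with probability at most $e^{-\lambda/4}$.

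By (5.4), the marginal posterior log-odds in the full model are $\widehat{\mathbf T}(z)$. Thus $S$ is a function of the values obtained by applying $\Gamma$ to each cell of $\widehat{\mathbf T}(z)$. By Lemma 8, with $U$ the whole space and $\Delta=0$, replacing $\widehat{\mathbf T}$ by $\mathbf T_b$ changes their law given $b$ by at most $M^Ce^{-\lambda/4}$.

After this replacement, their law is $(\boldsymbol\Gamma_\#Q_{b\theta})^{\otimes M}$. By (5.11) and (5.2), it is within $e^{-cn}$ of $(\boldsymbol\Gamma_\#Q)^{\otimes M}$, which does not depend on $b$.

There are at most $JrnM$ sensors, and $x$ takes finitely many values. Lemma 7 completes the proof. ∎

**Proof of Proposition 6**

Let $\mu_d$ be the posterior of $(u,\sigma)$. For $d,d'$ outside a null set,

$$\log\frac{d\mu_d}{d\mu_{d'}}=\sum_i\Big[(d_i-d_i')\frac{x_i}{\sigma_i}-\frac{d_i^2-d_i'^2}{2\sigma_i}\Big]+\text{const}.$$

Integrate against $\mu_d-\mu_{d'}$. The sum of the two Kullback–Leibler divergences between these measures is then

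$$\mathcal J=\sum_i\Big[(d_i-d_i')\Big(\frac{m_i}{v_i}-\frac{m_i'}{v_i'}\Big)-\frac{d_i^2-d_i'^2}2\Big(\frac1{v_i}-\frac1{v_i'}\Big)\Big].$$

For any statistic $S$, let $d,d'$ be conditionally independent copies given $S$. Pinsker's inequality gives $\mathrm{TV}(\mu_d,\mu_{d'})^2\le\mathcal J/4$. Hence

$$\mathbb E\|\mathbb E[u\mid d]-\mathbb E[u\mid S]\|^2=\tfrac12\,\mathbb E\Big\|\int u\,d\mu_d-\int u\,d\mu_{d'}\Big\|^2\le\tfrac18\,\mathrm{diam}(\operatorname{supp}\Pi)^2\,\mathbb E\mathcal J.$$

For $S=(m,v)$ we have $\mathcal J=0$, which proves the first claim.

Now let all variances equal $\sigma$, take $S=\widetilde D$, and put $Z=D-\mathbb E[D\mid S]$. Then $\mathbb E|Z|^2\le\sigma\delta^2$, and

$$\mathbb E\mathcal J=\frac2\sigma\,\mathbb E\langle d,Z\rangle=\frac2\sigma\big(\mathbb E|Z|^2+\mathbb E\langle d-x,Z\rangle\big)\le2(\delta^2+\sqrt N\,\delta).$$

This proves (2.3). ∎
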